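# Worst-case efficiency of refitted dimension-reduced tests for Cox models

Claude

*Autonomous unpublished manuscript*

## Abstract

The refitted dimension-reduced partial likelihood ratio (DR-PLR) test adds two half-sample vectors, each standardized by the square root of its own information matrix. We ask whether these vectors can cancel. Suppose that both screened sets contain the true support, and that the false inclusions have canonical correlation at most $\rho$ with the true and tested covariates. For $m$ constraints, the worst ratio of the refitted to the oracle noncentrality is of order $k^m$, where $k<1$ is the elliptic modulus with nome $1-\rho^2$. If $m$ is unrestricted and the oracle information has condition number at most $\kappa$, the worst ratio is of order $\kappa^{-\nu}$, where $\nu=\pi^{-1}\arcsin\{(1-k)/(1+k)\}$. Both orders are exact up to factors depending only on $\rho$. As $\rho\to0$, the worst ratio for $m$ constraints follows a cosine law in $\rho^2\log m$. In particular, the correlation bound alone gives no positive floor, contrary to a recent claim. For every $\rho\in(0,1)$ we construct a Cox model, with many constraints and a lasso tuned differently on the two halves, in which each half-sample test has limiting power near one and the refitted test has limiting power near its level.

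**Key words and phrases:** Cox proportional hazards, data splitting, local power, matrix square root, spectral set

## 1 Introduction

Consider $n=2N$ independent right-censored observations with hazard $\lambda_0(t)\exp(\beta^\top x+\gamma^\top z)$, and the problem

$$H_0:A\gamma=Ar\quad\text{versus}\quad H_a:A\gamma\ne Ar,$$

where $A$ has full row rank $m$ and $\beta$ is a sparse nuisance vector. Penalized tests of such hypotheses were studied by Shi et al. (2019) for generalized linear models. To limit the effect of spurious variables, one can screen on one half of the data and refit on the other, as in Fan, Guo and Hao (2012) and Hong et al. (2024). For the Cox model, Tang (2025) forms a standardized vector $\zeta_j$ on each half and rejects for large values of

$$T_{n,L}=\tfrac12\|\zeta_1+\zeta_2\|^2. \tag{1}$$

Theorem 7 of that paper asserts that the noncentrality of (1) is at least a fraction

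$$K_{\rm T}(\rho)=\Big\{1+\frac{2\rho\sqrt{1+\rho}}{1-\rho}\Big\}^{-2} \tag{2}$$

of the oracle noncentrality, where $\rho$ bounds a canonical correlation of the false inclusions.

Under a local alternative, both summands in (1) have means of nearly the oracle length when $\rho$ is small. The halves estimate the same parameter, so one expects these means to point the same way. However, the halves may retain different variables, and their information matrices need not commute. Can the two means point in opposite directions, and how many constraints does that take?

We show that they can, and we determine the worst efficiency up to factors depending only on $\rho$. It decays geometrically in $m$ (Theorem 1) and polynomially in the condition number of the information (Theorem 3), with explicit rates. For small $\rho$, cancellation first becomes complete at $\log m\sim\pi^2/\rho^2$ (Theorem 2). Thus (2) is not a valid floor in general, although for five constraints and moderate $\rho$ the true floor is far higher than (2).

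The closest earlier results are perturbative. Mathias (1997) showed that the first-order relative sensitivity of the matrix square root grows like $\log m$; see Edelman and Mascarenhas (1995) for Cholesky factors. A related mechanism underlies the counterexample of McIntosh (1972) to Kato's square root problem. Theorem 2(i) integrates Mathias's estimate along a path, but that argument gives nothing once the rotation can reach $\pi$. Our other bounds come from function theory on an annulus. They use the spectral set theorem of Crouzeix and Greenbaum (2019), and they adapt the Blaschke product and model space method for resolvent estimates in the disk (Nikolski, 2006; Szehr and Zarouf, 2017). The regularized kernel construction behind Theorem 3 follows an idea from the theory of analytic continuation (Grabovsky and Hovsepyan, 2020).

Section 2 defines the efficiency and states the worst-case bounds. Section 3 realizes the loss in Cox models and records two guarantees that do not depend on $m$. Section 4 gives numerical values. Conditions and proofs are in the appendices, and the auxiliary lemmas are in the supplement.

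## 2 Efficiency of the Refitted Test

### 2.1 The Statistic and Its Noncentrality

Let $S$ be the support of $\beta$, let $D$ index $\gamma$, and put $O=S\cup D$. Let $\Sigma$ be the information per observation. For a nuisance set $J\supseteq S$, the information for $A\gamma$ is

$$\Omega(J)=\{\tilde A\,\Sigma_{J\cup D}^{-1}\tilde A^\top\}^{-1},\qquad \tilde A=(0,A).$$

Half $j$ is refitted on the set $\hat S_j\supseteq S$ screened from the other half. Write $\Omega=\Omega(S)$, $\Omega_j=\Omega(\hat S_j)$ and $\hat N_j=\hat S_j\setminus S$. The correlation bound is

$$\|\Sigma_{\hat N_j}^{-1/2}\Sigma_{\hat N_j,O}\Sigma_O^{-1/2}\|\le\rho,\qquad j=1,2. \tag{3}$$

Tang (2025) cites a condition (B3) without displaying it; (3) is the inequality used under that name in Lemma 13 there.

On half $j$, let $\hat\theta_{j,a}$ and $\hat\theta_{j,0}$ be the unrestricted and restricted refits. Let $\hat I_j$ be the observed information per observation at $\hat\theta_{j,a}$, and put $\hat\Omega_j=(\tilde A\hat I_j^{-1}\tilde A^\top)^{-1}$. The vectors in (1) are

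$$\zeta_j=\sqrt N\,\hat\Omega_j^{-1/2}(AA^\top)^{-1}\tilde A\hat I_j(\hat\theta_{j,a}-\hat\theta_{j,0}),$$

with symmetric square roots. For the local alternative $A(\gamma-r)=h/\sqrt n$, define

$$\eta_o^2=h^\top\Omega h,\qquad \eta_L^2=\tfrac14\|(\Omega_1^{1/2}+\Omega_2^{1/2})h\|^2,\qquad \mathcal E=\eta_L^2/\eta_o^2 .$$

The ratio $\mathcal E$ is the quantity that (2) is meant to bound. Conditions (C1) and (C2) below are stated in Appendix I.

**Proposition 1.** Put $q=1-\rho^2$.

(i) Condition (3) implies

$$q\,\Omega\preceq\Omega_j\preceq\Omega,\qquad j=1,2. \tag{4}$$

(ii) Under (C1) and (C2), $T_{n,L}\Rightarrow\chi_m^2(\eta_L^2)$. The partial likelihood ratio (PLR) statistic on half $j$ converges to $\chi^2_m(h^\top\Omega_jh/2)$, and the oracle statistic converges to $\chi_m^2(\eta_o^2)$.

### 2.2 Worst-Case Theory

**Notation.** Fix $\rho\in(0,1)$ and let $L=\log(1/q)$. Call a triple $(\Omega_1,\Omega_2,\Omega)$ of real positive definite matrices *admissible* if it satisfies (4). Let $K_m(\rho)$ be the infimum of $\mathcal E$ over admissible $m\times m$ triples and $h\neq0$. Let $J_\kappa(\rho)$ be the same infimum over triples of all sizes with $\operatorname{cond}(\Omega)\le\kappa$. Theorem 4(i) shows that triples arising from Cox models are dense among admissible triples. Put

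$$k=4\sqrt q\prod_{l\ge1}\Big(\frac{1+q^{2l}}{1+q^{2l-1}}\Big)^4=\prod_{l\ge0}\tanh^4\frac{(2l+1)\pi^2}{2L},\qquad \nu=\frac1\pi\arcsin\frac{1-k}{1+k}. \tag{5}$$

Thus $k\in(0,1)$ is Jacobi's elliptic modulus with nome $q$, and $\nu\in(0,1/2)$.

**Theorem 1.** *(Number of constraints)* For every $\rho\in(0,1)$ and $m\ge1$,

$$\frac{q^{3/2}(1-\sqrt q)^2}{100}\,k^m\le K_m(\rho)\le\frac4q\,k^m .$$

**Remark 1.** For each $\rho$, the floor (2) therefore fails when $m$ is large. It already fails at $m=7$ when $\rho$ is close to one, because $k\le4\sqrt q$ and $K_{\rm T}(\rho)\sim q^2/32$. The argument in Tang (2025) breaks at its equation (A.72). That equation treats the eigenvalues of a skew-symmetric matrix as real, and so concludes that the square roots commute.

Since $1-k\sim8e^{-\pi^2/L}$ as $\rho\to0$, the decay is very slow for weak correlation. The next theorem describes the range before it sets in. Define

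$$g_m=\frac1m\sum_{l=1}^m\Big|\cot\frac{(2l-1)\pi}{2m}\Big|\le\frac2\pi\log m+\frac4\pi .$$

**Theorem 2.** *(Cosine law)*

(i) For every $\rho\in(0,1)$ and $m\geq1$,

$$q\cos^2\min\Big\{\frac{(1+g_m)L}{4},\frac\pi2\Big\}\le K_m(\rho)\le q .$$

(ii) If $\rho\to0$ and $\rho^2\log m\to c\in[0,\infty]$, then

$$K_m(\rho)\to\cos^2\min\Big\{\frac{c}{2\pi},\frac\pi2\Big\}.$$

Asymptotic theory usually lets $m$ diverge while bounding the eigenvalues of the information. In that setting the floor is as follows.

**Theorem 3.** *(Condition number)* For every $\rho\in(0,1)$ and $\kappa\ge1$,

$$\frac{q^{3/2}(1-\sqrt q)^2}{400}\,\kappa^{-\nu}\le J_\kappa(\rho)\le 24\,q^{-3/2}\kappa^{-\nu}.$$

**Remark 2.** The condition number changes with the units of the tested contrasts. Hence the guarantee for the refitted test depends on those units, whereas the oracle test is invariant. Cholesky factors do not repair this. With them, Theorem 1 holds unchanged, and its upper bound is reached with $\operatorname{cond}(\Omega)\le1/q$ (see the end of its proof).

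## 3 Consequences for Cox Models

### 3.1 Loss of Power

Here screening is by the lasso at level $\lambda_n$, with only $\beta$ penalized.

**Theorem 4.** Fix $\rho\in(0,1)$.

(i) Take any admissible triple with $q\Omega\prec\Omega_j$ for $j=1,2$. There is a Cox model satisfying (C1), with $A=I_m$ and $\beta=0$, in which every nuisance set satisfies (3), and in which $\Omega(\emptyset)=\Omega$ and $\Omega(S_j)=\Omega_j$ for two sets $S_1,S_2$. If both halves use the same level and $\sqrt N\lambda_n\to\ell\in(0,\infty)$, then

$$\liminf_{n}P(\hat S_1=S_1,\ \hat S_2=S_2)>0.$$

(ii) Let $\alpha,\varepsilon\in(0,1)$. There are an integer $m$, a Cox model satisfying (C1) in which every nuisance set satisfies (3), and a vector $h$ with the following property. Suppose that $\sqrt N\lambda_n\to0$ on one half and $\sqrt N\lambda_n\to\infty$ on the other. Then the refitted test has asymptotic level $\alpha$ and limiting power at most $\alpha+\varepsilon$ at $h$. The two half-sample PLR tests, the full-model PLR test and the oracle test all have limiting power at least $1-\varepsilon$ at $h$.

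**Remark 3.** In part (ii), each half rejects with high probability, and the evidence disappears only when the halves are combined. Both parts use $\lambda_n=O(n^{-1/2})$ on at least one half, so that over-selection occurs. Part (i) concerns the value of $\mathcal E$ at the selected sets. We claim no limit law for $T_{n,L}$ when those sets remain random.

### 3.2 Dimension-Free Guarantees

The loss comes from the way the halves are added. Let $\hat d_j=A(\hat\gamma_{j,a}-r)$, and consider the classical inverse-variance combination

$$T_{n,P}=N\,v^\top(\hat\Omega_1+\hat\Omega_2)^{-1}v,\qquad v=\hat\Omega_1\hat d_1+\hat\Omega_2\hat d_2 .$$

**Theorem 5.**

(i) Under (C1), (C2) and (3), $T_{n,P}\Rightarrow\chi_m^2(\eta_P^2)$, where

$$\eta_P^2=\tfrac12h^\top(\Omega_1+\Omega_2)h\ge\max\{\eta_L^2,\ q\,\eta_o^2\}.$$

(ii) Let $\Omega$ be fixed, and let $\Omega_1,\Omega_2$ be independent, identically distributed and satisfy (4). Then $E(\mathcal E)\ge q/2$. No larger constant holds for all $m$ and all such distributions.

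**Remark 4.** Part (ii) applies when the same screening rule is used on both halves and its output always contains $S$ and satisfies (3). On average, the refitted noncentrality is then at least the amount guaranteed by a single half.

## 4 Numerical Values

Table T1 evaluates the formulas above, with lower bounds rounded down. Tang's lymphoma example has $m=5$. For that size and $\rho=0.5$, the worst efficiency lies between $0.725$ and $0.750$, whereas (2) gives $0.084$. Severe cancellation requires strong correlation or a very large number of constraints.

Table T1: Efficiency bounds and decay rates

| $\rho$ | 0.3 | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $K_{\rm T}(\rho)$ | 0.256 | 0.084 | 0.020 | 0.002 | $1.3\times10^{-5}$ |
| Theorem 2(i), lower bound, $m=5$ | 0.906 | 0.725 | 0.423 | 0.047 | 0 |
| Theorem 2(i), lower bound, $m=50$ | 0.901 | 0.689 | 0.310 | 0 | 0 |
| Upper bound $q$ | 0.910 | 0.750 | 0.510 | 0.190 | 0.020 |
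| $1-k$ | $2.8\times10^{-45}$ | $1.0\times10^{-14}$ | $3.4\times10^{-6}$ | 0.021 | 0.48 |
| $\nu$ | $4.5\times10^{-46}$ | $1.6\times10^{-15}$ | $5.5\times10^{-7}$ | 0.0033 | 0.10 |

## Appendix I. Notation and conditions

Matrix norms are spectral norms. Put $R=q^{-1/2}$ and

$$\mathcal A=\{z\in\mathbb C:1/R<|z|<R\},\qquad \mathcal I=(1/R,R).$$

Write $\|F\|_\infty$ for the supremum of $|F|$ on $\mathcal A$. Let $G$ be the Green function of $\mathcal A$, normalized so that $G(z,x)=-\log|z-x|+O(1)$ near $x$.

We use the following theorem of Crouzeix and Greenbaum (2019, Section 5). If a square matrix satisfies $\|X\|<R$ and $\|X^{-1}\|<R$, then

$$\|f(X)\|\le(1+\sqrt2)\|f\|_\infty \tag{A.1}$$

for every rational $f$ bounded on $\mathcal A$. Applying it to Laurent partial sums on a slightly smaller annulus extends it to all bounded holomorphic $f$. The optimal constant is now known to be 2 (Crouzeix and Greenbaum, 2026), but we do not need this.

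The statistical statements use two conditions.

(C1) The covariates are bounded, time independent and fixed in number. Censoring is conditionally independent of survival. Follow-up ends at $\tau$, where the cumulative baseline hazard is finite and the probability of being at risk is positive. The true parameter $\theta_n$ equals a fixed null value $\theta^*$ plus $n^{-1/2}$ times a fixed vector supported on $D$, and $A(\gamma_n-r)=h/\sqrt n$. The information $\Sigma$ at $\theta^*$ is positive definite.

(C2) With probability tending to one, $(\hat S_1,\hat S_2)$ equals a nonrandom pair of supersets of $S$.

Under (C1), the theory of Andersen and Gill (1982) and contiguity give the following expansion of the log partial likelihood of half $j$:

$$Q^{(j)}(\theta_n+u/\sqrt N)-Q^{(j)}(\theta_n)=u^\top W_j-\tfrac12u^\top\Sigma u+o_P(1). \tag{A.2}$$

It holds uniformly on compact sets, together with its first two derivatives. The vectors $W_1,W_2$ are independent and converge to $N(0,\Sigma)$.

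## Appendix II. Proofs of theorems

Replacing $\Omega_j$ by $(1-t)\Omega_j+t\Omega$ and letting $t\downarrow0$, we may assume $q\Omega\prec\Omega_j$ when proving lower bounds. The matrix $X=\Omega_1^{1/2}\Omega_2^{-1/2}$ then satisfies $\|X^{\pm1}\|<R$. Also

$$X=\Omega_2^{1/4}Y\Omega_2^{-1/4},\qquad Y=\Omega_2^{-1/4}\Omega_1^{1/2}\Omega_2^{-1/4}\succ0, \tag{A.3}$$

so the eigenvalues of $X$ lie in $\mathcal I$.

**Proof of Proposition 1.** (i) The $O$-block of $\Sigma_{O\cup\hat N_j}^{-1}$ is

$$(\Sigma_O-\Sigma_{O,\hat N_j}\Sigma_{\hat N_j}^{-1}\Sigma_{\hat N_j,O})^{-1}.$$

By (3), it lies between $\Sigma_O^{-1}$ and $q^{-1}\Sigma_O^{-1}$. Compress by $\tilde A$ and invert.

(ii) By (A.2) and concavity, $\sqrt N\hat d_j\Rightarrow N(h/\sqrt2,\Omega_j^{-1})$, jointly and with independent limits for $j=1,2$. Maximizing the quadratic in (A.2) with and without the constraint gives

$$\sqrt N\hat I_j(\hat\theta_{j,a}-\hat\theta_{j,0})=\sqrt N\tilde A^\top\Omega_j\hat d_j+o_P(1).$$

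Hence $\zeta_j=\sqrt N\Omega_j^{1/2}\hat d_j+o_P(1)$, and the half-sample PLR statistic is $\|\zeta_j\|^2+o_P(1)$. These give the first two limits. The same expansion for the whole sample gives the third. □

**Proof of Theorem 1.** *Lower bound.* Apply Lemma 2(ii) to the eigenvalues of $X$. The resulting function has $F(X)=0$, so Lemma 3 gives

$$\|(I+X)^{-1}\|\le\frac{5\,q^{-1/4}k^{-m/2}}{1-\sqrt q}.$$

Now use Lemma 1(i).

*Upper bound.* If $k^{m/2}\ge1/2$, the bound exceeds one and is trivial. Otherwise take $\delta\in(k^{m/2},1/2)$. Since $e^{-G(-1,1)}=\sqrt k$, Lemmas 5(i), 4 and 1(ii) with $z_0=-1$ and $d=m$ give a real admissible triple with

$$\mathcal E\le\frac{\delta^2}{q(1-\delta)^2}\le\frac{4\delta^2}{q}. \tag{A.4}$$

Let $\delta\downarrow k^{m/2}$.

For Remark 2, replace $\Omega_j^{1/2}$ by the upper triangular Cholesky factor. Then $X$ is triangular with positive diagonal, so the lower bound has the same proof. For the upper bound, triangularize the matrix $X$ of Lemma 4 by an orthogonal change of basis. Take the two factors to be $X$ and $I$, with $\Omega=M$ as in Lemma 1(ii) and $h=y$. □

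**Proof of Theorem 2.** (i) The upper bound follows from $\Omega_1=\Omega_2=q\Omega$.

For the lower bound, put $H=\log(\Omega_1^{-1/2}\Omega_2\Omega_1^{-1/2})$, so that $\|H\|\le L$. For $0\le t\le1$, let

$$V(t)=(\Omega_1^{1/2}e^{tH}\Omega_1^{1/2})^{1/2},\qquad Z=V^{-1}(V^2)'V^{-1}.$$

Then $\|Z\|\le L$. Work in an eigenbasis of $V(t)$, with eigenvalues $s_i$. The equation $V'V+VV'=(V^2)'$ gives

$$(V'V^{-1})_{il}=\frac{s_i}{s_i+s_l}Z_{il}.$$

By Lemma 6, $\|V'V^{-1}\|\le(1+g_m)L/2$. This bounds the angular speed of $V(t)h$. Hence the angle $\vartheta$ between $\Omega_1^{1/2}h$ and $\Omega_2^{1/2}h$ is at most $\min\{(1+g_m)L/2,\pi\}$. Both vectors have length at least $\sqrt q\,\eta_o$. Projecting on their bisector gives $\mathcal E\ge q\cos^2(\vartheta/2)$.

(ii) Since $L\sim\rho^2$, part (i) gives the lower limit and settles $c=0$. Let $c>0$, fix $0<\vartheta<\min(c/\pi,\pi)$, and put $z_0=e^{i\vartheta}$ and $d=\lfloor m/2\rfloor$. By Lemma 2(i),

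$$d\,G(z_0,1)\ge2d\,e^{-\pi\vartheta/L}\to\infty .$$

Lemmas 5(i), 4 and 1(ii) therefore give Hermitian $d\times d$ triples satisfying (4) with

$$\mathcal E\le\tfrac14|1+\bar z_0|^2+o(1)=\cos^2(\vartheta/2)+o(1).$$

Identifying $\mathbb C^d$ with $\mathbb R^{2d}$ preserves square roots, order and $\mathcal E$. If $m$ is odd, add an identity block and pad $h$ with a zero. Finally let $\vartheta\uparrow\min(c/\pi,\pi)$. □

**Proof of Theorem 3.** *Lower bound.* Put $\chi=(\kappa/q)^{1/4}$, so that $\operatorname{cond}(\Omega_2^{1/4})\le\chi$. Take $F$ from Lemma 2(iii) with $t=\log\chi$. Then $\|F\|_\infty\le\chi$ and $F(-1)\ge\chi^{1-2\nu}/2$. Since $|F|\le1$ on the spectrum of $Y$, (A.3) gives $\|F(X)(I+X)^{-1}\|\le\chi$. By Lemma 3,

$$\|(I+X)^{-1}\|\le\frac{3(1+\sqrt2)\chi^{2\nu}}{1-\sqrt q}+2\chi^{2\nu}\le\frac{10\chi^{2\nu}}{1-\sqrt q}.$$

Apply Lemma 1(i), noting that $\chi^{4\nu}\le q^{-1/2}\kappa^{\nu}$.

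*Upper bound.* Put $\epsilon=3/\sqrt{q\kappa}$ and $\delta^2=2\epsilon^{2\nu}$. Then $\delta^2\le6q^{-1/2}\kappa^{-\nu}$, so it suffices to prove $J_\kappa\le4\delta^2/q$. This is trivial if $\delta>1/2$.

Otherwise $\epsilon<1$, and Lemmas 5(ii), 4 and 1(ii) give a real admissible triple satisfying (A.4). In that triple $\Omega=CMC$, with $\epsilon I\preceq C\preceq3I$ and $I\preceq M\preceq I/q$. Hence $\operatorname{cond}(\Omega)\le9/(q\epsilon^2)=\kappa$. □

**Proof of Theorem 4.** (i) Put $P_j=\rho^{-1}(I-\Omega^{-1/2}\Omega_j\Omega^{-1/2})^{1/2}$, so that $0\preceq P_j\prec I$. Let $\xi_0,\dots,\xi_3$ be independent vectors of $m$ independent random signs, and set

$$z=\Omega^{1/2}(\rho\,\xi_0+\sqrt q\,\xi_3),\qquad x_j=P_j\xi_0+(I-P_j^2)^{1/2}\xi_j,\quad j=1,2 .$$

Let $\Sigma$ be the covariance of $(x_1,x_2,z)$. It is nonsingular because the coefficients of $\xi_1,\xi_2,\xi_3$ are invertible. Use $(1-e^{-\tau})^{-1/2}(x_1,x_2,z)$ as the covariate vector, with $\lambda_0\equiv1$, censoring only at $\tau$, $\theta^*=0$ and $r=0$. At $\theta^*=0$ the risk set is independent of the covariates, so the information equals $\Sigma$.

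Let $S_j$ index the block $x_j$. Then $\Omega(\emptyset)=\Omega$ and

$$\Omega(S_j)=\Omega-\rho^2\Omega^{1/2}P_j^2\Omega^{1/2}=\Omega_j.$$

The component $\sqrt q\,\Omega^{1/2}\xi_3$ of $z$ is independent of all nuisance covariates, so every nuisance set satisfies (3).

For the lasso we use the convexity argument of Knight and Fu (2000). By (A.2), the rescaled lasso solution on half $j$ is within $o_P(1)$ of the maximizer of

$$u^\top W-\tfrac12u^\top\Sigma u-\ell\|u_\beta\|_1 \tag{A.5}$$

at $W=W_j$. The gradients of the unpenalized parts at the two solutions also differ by $o_P(1)$.

Fix a nuisance set $J$ with indicator vector $1_J$. At $W=\Sigma1_J+\ell1_J$, the maximizer of (A.5) is $1_J$, and the gradient $W-\Sigma u$ vanishes off $J$. By continuity, for $W$ in a small ball around this point, the maximizer exceeds $1/2$ on $J$ and the gradient has entries smaller than $\ell/2$ in absolute value off $J$. By the Karush–Kuhn–Tucker (KKT) conditions, the lasso selects exactly $J$ when $W_j$ is in this ball, apart from an event of vanishing probability. The ball has positive limiting probability, and the halves are independent. This proves (i).

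(ii) *Step 1: one exact half suffices.* We show that for each $\delta>0$ there is a triple with $\Omega_2=\Omega$ and $q\Omega\prec\Omega_1\preceq\Omega$, and a vector $h$, such that $\mathcal E\le\delta$.

Choose $R_1>1$ with $R_1^{-4}>q$. Apply Lemmas 5(i) and 4 to the annulus of radius $R_1$, with $z_0=-tR_1$ and $t<1$ close to one. For large $d$ they give real $B,C,y$ such that $X=BC^{-1}$ has $\|X^{\pm1}\|\le R_1$, and $\|(X-z_0I)y\|/\|y\|$ is as small as we like. Put

$$\Omega=\Omega_2=C^2,\qquad\Omega_1=B^2/R_1^2,\qquad h=C^{-1}y.$$

Then $R_1^{-4}\Omega\preceq\Omega_1\preceq\Omega$, and

$$2\sqrt{\mathcal E}=\frac{\|(I+X/R_1)y\|}{\|y\|}\le1-t+\frac{\|(X-z_0I)y\|}{R_1\|y\|}.$$

The right side can be made arbitrarily small.

*Step 2: the selected sets.* Use the model of part (i) with $x_1$ as the only nuisance block. If $\sqrt N\lambda_n\to0$, the rescaled lasso solution is $\Sigma^{-1}W_j+o_P(1)$, so all nuisance variables are selected with probability tending to one. If $\sqrt N\lambda_n\to\infty$, the nuisance score at the fit with $\beta=0$ is $O_P(\sqrt N)=o_P(N\lambda_n)$. The KKT conditions then show that no variable is selected. Thus (C2) holds, under $H_0$ as well as under the alternative, and Proposition 1 applies.

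*Step 3: the powers.* Scale $h$ so that $\eta_o^2=b\sqrt m$. The half-sample, full-model and oracle tests all have noncentrality at least $qb\sqrt m/2$. By Chebyshev's inequality, the critical value is at most $m+\sqrt{2m/\alpha}$. For $s>\sqrt{2/\alpha}$, the same inequality gives

$$P\{\chi_m^2(s\sqrt m)\le m+\sqrt{2m/\alpha}\}\le\frac{2+4s}{(s-\sqrt{2/\alpha})^2}.$$

Choose $b=b(\rho,\alpha,\varepsilon)$ so that $s=qb/2$ exceeds $\sqrt{2/\alpha}$ and makes this at most $\varepsilon$.

The refitted noncentrality is $a\le\delta b\sqrt m$. The law $\chi^2_m(a)$ is that of the squared norm under the uniform mixture of $N(\mu,I)$ over $\mu\in\{\pm\sqrt{a/m}\}^m$. The chi-square divergence of this mixture from $N(0,I)$ is

$$\cosh^m(a/m)-1\le e^{\delta^2b^2/2}-1.$$

So the power is at most $\alpha+(e^{\delta^2b^2/2}-1)^{1/2}$. Since $b$ does not depend on $m$ or $\delta$, we can choose $\delta$ to make this at most $\alpha+\varepsilon$. □

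**Proof of Theorem 5.** (i) By the proof of Proposition 1,

$$\sqrt Nv\Rightarrow N\big((\Omega_1+\Omega_2)h/\sqrt2,\ \Omega_1+\Omega_2\big).$$

This gives the limit. The two inequalities follow from convexity of the squared norm and from (4).

(ii) Put $v_j=\Omega_j^{1/2}h$. Then

$$E\|v_1+v_2\|^2=2E\|v_1\|^2+2\|Ev_1\|^2\ge2q\eta_o^2.$$

For sharpness, fix $q'\in(q,1)$ and $\delta>0$. Theorem 1 gives a triple $(\Omega_1',\Omega_2',\Omega')$, admissible for $q'$, and a vector $h$ with efficiency at most $\delta$. Put $\Omega=(q'/q)\Omega'$, and draw each $\Omega_j$ uniformly from $\{\Omega_1',\Omega_2'\}$. Then (4) holds and $E(\mathcal E)\le q(1+\delta)/(2q')$. Let $q'\uparrow1$ and $\delta\downarrow0$. □

## Supplemental material

**Lemma 1.**

(i) For an admissible triple and $X=\Omega_1^{1/2}\Omega_2^{-1/2}$,

$$\mathcal E\ge\frac q4\|(I+X)^{-1}\|^{-2}.$$

(ii) Let $B,C$ be Hermitian positive definite, and suppose that $X=BC^{-1}$ satisfies $\|X^{\pm1}\|\le R$. Let $M$ be obtained by applying $t\mapsto\max(1,t)$ to $X^*X$. Then $I\preceq M\preceq I/q$, and $(\Omega_1,\Omega_2,\Omega)=(B^2,C^2,CMC)$ satisfies (4). For $y\neq0$ and $h=C^{-1}y$,

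$$\mathcal E\le\frac{\|(I+X)y\|^2}{4\|y\|^2}.$$

**Proof of Lemma 1.** In both parts put $y=\Omega_2^{1/2}h$. Then $(\Omega_1^{1/2}+\Omega_2^{1/2})h=(I+X)y$, and (4) gives $q\eta_o^2\le\|y\|^2\le\eta_o^2$. It remains to check (4) in part (ii). The spectrum of $X^*X$ lies in $[q,1/q]$, so $qM\preceq I\preceq M$ and $qM\preceq X^*X\preceq M$. Multiply by $C$ on both sides. □

**Lemma 2.**

(i) For $x\in\mathcal I$, $G(-1,x)\le G(-1,1)=-\frac12\log k$. For $0<\vartheta\le\pi$, $G(e^{i\vartheta},1)\ge2e^{-\pi\vartheta/L}$.

(ii) Given $x_1,\dots,x_m\in\mathcal I$, there is a bounded holomorphic $F$ on $\mathcal A$ vanishing at these points, with multiplicity, such that $\|F\|_\infty/|F(-1)|\le q^{-1/4}k^{-m/2}$.

(iii) The harmonic measure of the slit $\mathcal I$ in $\mathcal A\setminus\mathcal I$, seen from $-1$, is $2\nu$. For each $t>0$ there is a holomorphic $F$ on $\mathcal A$ with $\|F\|_\infty\le e^t$, $|F|\le1$ on $\mathcal I$, and $F(-1)\ge\frac12e^{t(1-2\nu)}$.

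**Proof of Lemma 2.** (i) The exponential maps the strip $|\operatorname{Re}s|<L/2$ onto $\mathcal A$. Summing the Green function of the strip over preimages gives

$$G(e^{i\vartheta},e^{a})=\frac12\sum_{l\in\mathbb Z}\log\frac{\cosh\{\pi(\vartheta+2\pi l)/L\}+\cos(\pi a/L)}{\cosh\{\pi(\vartheta+2\pi l)/L\}-\cos(\pi a/L)},\qquad|a|<L/2 .$$

Every term is positive and is largest at $a=0$. At $a=0$, the term $l=0$ is $\log\coth\{\pi\vartheta/(2L)\}\ge2e^{-\pi\vartheta/L}$. Taking $\vartheta=\pi$ shows that $e^{-2G(-1,1)}$ is the second product in (5).

(ii) Define

$$\Pi(z)=(1-z)\prod_{l\ge1}(1-q^{2l}z)(1-q^{2l}/z),\qquad b_x(z)=\frac{\Pi(z/x)}{\Pi(qxz)}.$$

For $x\in\mathcal I$, the function $b_x$ is holomorphic near $\overline{\mathcal A}$, and its only zero there is a simple zero at $x$. The identities $\Pi(1/z)=-\Pi(z)/z$ and $\Pi(q^2/z)=\Pi(z)$ give $|b_x|=R/x$ on $|z|=R$ and $|b_x|=1$ on $|z|=1/R$. Hence $\log|b_x|+G(\cdot,x)$ is an affine function of $\log|z|$.

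Multiplying $\prod_l b_{x_l}$ by a constant and an integer power of $z$, we obtain $F$ with

$$\log|F(z)|=-\sum_lG(z,x_l)+a\log|z|,\qquad|a|\le\tfrac12 .$$

Then $\|F\|_\infty\le R^{1/2}=q^{-1/4}$, and $|F(-1)|\ge k^{m/2}$ by (i).

(iii) Put $\psi(z)=-\sqrt q\,z^{-1}b_1(z)^2$. It has modulus one on $\partial\mathcal A$, and its only zero is a double zero at $1$. So $|\psi|=e^{-2G(\cdot,1)}$, and $\psi$ takes every value of the unit disk exactly twice. Direct substitution shows that $\psi(-1)$ is the first product in (5), which confirms that the two products agree.

On $\mathcal I$ we have $\psi\le0$, with limit $-1$ at both ends. Thus $\mathcal I$ covers $(-1,0]$ twice, and $\psi$ omits $(-1,0]$ on $\mathcal A\setminus\mathcal I$. On that domain define, with principal branches,

$$\Psi=\frac4\pi\arctan\sqrt\psi .$$

Then $0<\operatorname{Re}\Psi<1$. The real part tends to $0$ on $\mathcal I$, and to $1$ on the two circles apart from the ends of the slit. The slit therefore has harmonic measure

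$$1-\Psi(-1)=1-\frac4\pi\arctan\sqrt k=2\nu .$$

Finally let $F=\cosh(t\Psi)$. It is an even function of $\sqrt\psi$, so it is holomorphic on all of $\mathcal A$. We have $|F|\le\cosh(t\operatorname{Re}\Psi)$ and $F(-1)=\cosh\{t(1-2\nu)\}$, which give the three bounds. □

**Lemma 3.** Suppose that $\|X^{\pm1}\|<R$ and that $I+X$ is invertible. If $F$ is bounded and holomorphic on $\mathcal A$ with $F(-1)\neq0$, then

$$\|(I+X)^{-1}\|\le\frac{1+\sqrt2}{1-\sqrt q}\Big(1+\frac{\|F\|_\infty}{|F(-1)|}\Big)+\frac{\|F(X)(I+X)^{-1}\|}{|F(-1)|}.$$

**Proof of Lemma 3.** The function $f(z)=\{1-F(z)/F(-1)\}/(1+z)$ is holomorphic on $\mathcal A$, and

$$(I+X)^{-1}=f(X)+F(X)(I+X)^{-1}/F(-1).$$

Since $|1+z|\ge1-\sqrt q$ on $\partial\mathcal A$, the maximum principle gives

$$\|f\|_\infty\le\frac{1+\|F\|_\infty/|F(-1)|}{1-\sqrt q}.$$

Apply (A.1). □

For the next two lemmas, fix $z_0\in\mathcal A\setminus\mathcal I$, and let $\omega$ be the harmonic measure of $\mathcal A$ at $z_0$. Let $\mathcal H$ be the closure of the Laurent polynomials in $L^2(\omega)$. By subharmonicity and Harnack's inequality, evaluation at $z\in\mathcal A$ is bounded on $\mathcal H$, locally uniformly in $z$. Write $f(z)=\langle f,e_z\rangle$. Then $z\mapsto e_z$ is continuous by Cauchy's estimates, and $e_{z_0}=1$, which has norm one. Multiplication by $z$ defines an invertible operator $\mathcal Z$ on $\mathcal H$ with $\|\mathcal Z^{\pm1}\|\le R$ and $\mathcal Z^*e_z=\bar ze_z$.

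Given distinct points $x_1,\dots,x_d\in\mathcal I$ and weights $w_l>0$, define $U:\mathbb C^d\to\mathcal H$ by $Uc=\sum_lc_lw_le_{x_l}$. This map is injective, by polynomial interpolation.

**Lemma 4.** Suppose that $\epsilon\ge0$, $0<\delta<1$, and that some $c\in\mathbb C^d$ satisfies

$$\|Uc-1\|^2+\epsilon\|c\|^2\le\delta^2. \tag{S.1}$$

Put $C=U^*U+\epsilon I$. There are a positive definite $B$ and a vector $y\ne0$ such that $X=BC^{-1}$ satisfies

$$\|X^{\pm1}\|\le R,\qquad\|(X-\bar z_0I)y\|\le\frac{2R\delta}{1-\delta}\|y\| .$$

If $z_0$ is real, then $B$, $C$ and $y$ can be taken real.

**Proof of Lemma 4.** Let $\Lambda=\operatorname{diag}(x_l)$, $B=C^{1/2}\Lambda C^{1/2}$ and $y=C^{1/2}c$. Then $X=C^{1/2}\Lambda C^{-1/2}$. Since $U\Lambda=\mathcal Z^*U$, every vector $v$ satisfies

$$\|C^{1/2}\Lambda^{\pm1}v\|^2=\|(\mathcal Z^*)^{\pm1}Uv\|^2+\epsilon\|\Lambda^{\pm1}v\|^2\le R^2\|C^{1/2}v\|^2 .$$

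So $\|X^{\pm1}\|\le R$. Because $(\mathcal Z^*-\bar z_0)1=0$,

$$\|(X-\bar z_0I)y\|^2=\|(\mathcal Z^*-\bar z_0)(Uc-1)\|^2+\epsilon\|(\Lambda-\bar z_0I)c\|^2\le4R^2\delta^2 .$$

Also $\|y\|\ge\|Uc\|\ge1-\delta$.

If $z_0$ is real, then $\omega$ is invariant under conjugation, so $U^*U$ and $U^*1$ are real. Replacing $c$ by its real part then preserves (S.1). □

**Lemma 5.**

(i) For every $d\ge1$ and $\delta>e^{-dG(z_0,1)}$, inequality (S.1) can be achieved with $d$ points and $\epsilon=0$.

(ii) For $z_0=-1$ and $\epsilon>0$, it can be achieved for some $d$ with $\delta^2=2\epsilon^{2\nu}$ and $\|U\|^2\le2$.

**Proof of Lemma 5.** (i) Let $f$ be a Laurent polynomial vanishing at $x_1,\dots,x_d$. Then $\log|f|+\sum_lG(\cdot,x_l)$ is subharmonic, so Jensen's inequality gives

$$|f(z_0)|\le\exp\Big\{-\sum_lG(z_0,x_l)\Big\}\|f\| .$$

This extends to every $f\in\mathcal H$ vanishing at these points: approximate $f$ by Laurent polynomials and subtract their Lagrange interpolants.

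Take $f=1-Uc$, where $Uc$ is the projection of $1$ on the range of $U$. It vanishes at each $x_l$, and $f(z_0)=\langle f,1\rangle=\|f\|^2$. Hence $\|f\|\le\exp\{-\sum_lG(z_0,x_l)\}$. Choose the points close to $1$.

(ii) Let $\omega'$ be the harmonic measure of $\mathcal A\setminus\mathcal I$ at $-1$, and let $\mu$ be its restriction to $\mathcal I$. By Lemma 2(iii), $\mu$ has mass $2\nu$. On the two circles, $\omega'\le\omega$ by domain monotonicity.

For a Laurent polynomial $f$, the function $|f|^2$ is at most the harmonic extension of its values on the circles. Integrating this inequality against $\omega'$ gives $\int|f|^2d\mu\le\|f\|^2$. So restriction to $\mathcal I$ is a contraction $V:\mathcal H\to L^2(\mu)$.

Next, $\log|f(-1)|^2\le\int\log|f|^2d\omega'$. Apply Jensen's inequality to the function equal to $|f|^2$ on the circles and to $|f|^2/\epsilon$ on the slit. This gives

$$|f(-1)|^2\le\epsilon^{2\nu}\big(\|f\|^2+\epsilon^{-1}\|Vf\|^2\big), \tag{S.2}$$

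which extends to $\mathcal H$ by density.

Now take $f=\epsilon(V^*V+\epsilon)^{-1}1$ and $\varphi=\epsilon^{-1}Vf$. Then $V^*\varphi=1-f$, and

$$s:=\|V^*\varphi-1\|^2+\epsilon\|\varphi\|^2=\|f\|^2+\epsilon^{-1}\|Vf\|^2=\langle f,1\rangle=f(-1).$$

By (S.2), $s^2\le\epsilon^{2\nu}s$, so $s\le\epsilon^{2\nu}$.

It remains to discretize. Fix a small $t>0$, and choose a compact interval $I_0\subset\mathcal I$ with $\|\varphi-\varphi1_{I_0}\|\le t$. Partition $I_0$ into finitely many intervals $I_l$, with points $x_l\in I_l$ such that $\|e_x-e_{x_l}\|\le t$ on $I_l$. Discard any interval of $\mu$-measure zero, and put

$$w_l=\mu(I_l)^{1/2},\qquad c_l=w_l^{-1}\int_{I_l}\varphi\,d\mu .$$

Then $\|c\|\le\|\varphi\|$. Since $V^*(\varphi1_{I_0})=\int_{I_0}\varphi(x)e_x\,d\mu(x)$, we also have

$$\|Uc-V^*\varphi\|\le t(1+\|\varphi\|).$$

For any $v\in\mathbb C^d$, the step function $\tilde v=\sum_lv_lw_l^{-1}1_{I_l}$ has norm $\|v\|$ and satisfies $\|Uv-V^*\tilde v\|\le t\|v\|$. Hence $\|U\|\le1+t$. Both claims follow when $t$ is small enough. □

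The last lemma is essentially due to Mathias (1993, 1997). We include a short proof.

**Lemma 6.** For $s_1,\dots,s_m>0$ and any $m\times m$ matrix $Z$, the matrix with entries $s_iZ_{il}/(s_i+s_l)$ has norm at most $(1+g_m)\|Z\|/2$.

**Proof of Lemma 6.** Let $\tau_i$ be independent exponential variables with rates $s_i$. Then

$$\frac{s_i}{s_i+s_l}=\tfrac12\{1+E\operatorname{sgn}(\tau_l-\tau_i)\}.$$

After permuting the indices, it suffices to show that entrywise multiplication by $\operatorname{sgn}(l-i)$ has norm at most $g_m$.

Put $\vartheta_a=(2a-1)\pi/m$. For integers $|d|<m$,

$$\operatorname{sgn}(d)=\frac1m\sum_{a=1}^m\cot(\vartheta_a/2)\sin(d\vartheta_a).$$

Indeed, for $d>0$,

$$\cot(\vartheta/2)\sin(d\vartheta)=1+2\sum_{p=1}^{d-1}\cos(p\vartheta)+\cos(d\vartheta),$$

and $\sum_a\cos(p\vartheta_a)=0$ for $0<p<m$. Entrywise multiplication by $\sin\{(l-i)\vartheta\}$ is a contraction, because it is the difference of two unitary conjugations divided by a number of modulus two. This gives the bound $g_m$.

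The estimate of $g_m$ in Section 2.2 follows by pairing $a$ with $m+1-a$ and using $\cot x\le1/x$ on $(0,\pi/2]$. □
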